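# A Converse to RMPflow: Which Smooth Motion Policies Can Be Composed Stably

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow combines weighted task policies, and is known to be stable when they are suitable geometric dynamical systems (GDSs). We prove two converses, for smooth time-invariant policies on open subsets of Euclidean space. First, a library of weighted policies comes to rest in every RMP-tree (on a torus, with a joint damper and arbitrary smooth task maps) if and only if each member is passive. Second, a policy can be written as a GDS with proper energy, nondegenerate and strictly damped away from its equilibria, if and only if it is stable, in a uniform sense, under arbitrary time-varying braking. No mechanical structure is assumed, no integrability condition appears, and multiple equilibria are allowed. We also give a closed-form composable weight for optimal policies whose cost is even in velocity and quadratic in acceleration, provided the value function is smooth and convex in velocity.

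## 1 Introduction

In this paper we determine how far stable policy composition in RMPflow can go. RMPflow, due to Cheng et al. [1], takes one acceleration policy and one matrix weight for each task, and fuses them through the task maps of a robot. Its stability theorem covers the case where each weighted policy is a GDS, a generalized mechanical system whose metric may depend on velocity.

Many useful policies are not given in this form. They are designed by hand, learned, or produced by an optimizer. Cheng et al. convert several hand-designed policies into GDSs by checking integrability conditions case by case, and leave policies derived from Q-functions to future work. Later research proposed further classes of composable policies, based on control Lyapunov functions [3], fabrics [4,5] and pullback bundles [6,7]. To our knowledge, all stability conditions in this line of work are sufficient conditions, which leaves two questions.

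The first is whether energy is needed at all. Some library of policies might stay stable under composition for an entirely different reason. We show that, when task maps are arbitrary, no smooth library does. If a weighted policy has no energy function, then finitely many copies of it can drive a damped joint forever.

The second is which behaviors are available. Given only a policy $\ddot x=\pi(x,\dot x)$, when do a metric, a potential and a damper exist that generate it? Our main theorem gives an answer that refers only to trajectories. Apply a brake,

$$\ddot x=\pi(x,\dot x)-\beta(t)\dot x,\qquad \beta(t)\ge 0 .$$

A smooth policy is a GDS with proper energy, nondegenerate and strictly damped away from its equilibria, exactly when it is uniformly stable under all such brakes (Definition 3). So a policy that tolerates this one scalar disturbance can be weighted to tolerate composition with any passive tasks. In one dimension every smooth globally asymptotically stable policy passes the test. In two dimensions some exponentially stable linear policies fail it.

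Finally, we treat optimal policies with time-symmetric costs. When the value function is smooth and convex in velocity, its even part is the required energy.

## 2 Motion Policies and Their Composition

**Notation.** A task space is a connected open set $\mathcal N\subset\mathbb R^m$, possibly with holes. States are $z=(x,v)\in T\mathcal N=\mathcal N\times\mathbb R^m$. Smooth means $C^\infty$. A function on $T\mathcal N$ is *proper* if its sublevel sets are compact. The positive constants $c,C$ may change from line to line.

### 2.1 RMPs and RMP-trees

A *policy* is a smooth map $\pi:T\mathcal N\to\mathbb R^m$. A *leaf* is a Riemannian Motion Policy (RMP) [2] in natural form $[f,M]$, where $f(x,v)$ is a smooth vector and $M(x,v)$ is a smooth symmetric positive semidefinite matrix. Giving $\pi$ the *weight* $M$ produces the leaf $[M\pi,M]$.

A *tree* consists of a configuration space $\mathbb T^d$, finitely many leaves $[f_i,M_i]$ with smooth task maps $\psi_i:\mathbb T^d\to\mathcal N_i$, and the joint damper $[-\dot q,I]$. With $J_i=\partial_q\psi_i$, RMPflow executes

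$$\Big(I+\sum_iJ_i^\top M_iJ_i\Big)\ddot q=-\dot q+\sum_iJ_i^\top\big(f_i-M_i\dot J_i\dot q\big).\tag{1}$$

Trees with intermediate nodes reduce to this form by composing task maps.

### 2.2 Geometric Dynamical Systems

For a smooth symmetric matrix $G(x,v)$ with columns $g_i$, put

$$K=\tfrac12v^\top Gv,\qquad \Xi_G=\tfrac12\sum_iv_i\,\partial_vg_i,\qquad \xi_G=(v\cdot\nabla_xG)v-\nabla_xK .$$

A GDS [1] with metric $G\succeq0$, damping $B(x,v)\succeq0$ and potential $\Phi(x)$ is the equation

$$(G+\Xi_G)\ddot x+\xi_G=-\nabla\Phi-Bv.\tag{2}$$

Its weight is the inertia $M=G+\Xi_G$. Direct differentiation gives

$$M=\tfrac12\big(G+\partial_v(Gv)\big),\qquad \nabla_vK=M^\top v,\qquad v\cdot\xi_G=v\cdot\nabla_xK.\tag{3}$$

## 3 Composability, Passivity and Braking

### 3.1 Composability

**Definition 1.** A set of leaves is *composable* if, in every tree built from its members with repetition allowed, every trajectory exists for all $t\ge0$ and satisfies $\dot q\to0$. A weight for $\pi$ is composable if the set consisting of $[M\pi,M]$ is.

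This asks for little. The tree must come to rest, but it need not do so at any particular place, or for any particular reason.

### 3.2 Passivity

**Definition 2.** A leaf $[f,M]$ is *passive* if there is a smooth *energy* $V(x,v)$ with

$$\nabla_vV=Mv,\qquad D:=-v\cdot(f+\nabla_xV)\ge0.\tag{4}$$

It is *strict* on an open set if, on that set, $M\succ0$ and $D\ge\rho|v|^2$ for a continuous function $\rho>0$.

We do not require $V$ to be bounded below. Write $V=\Phi+K$ with $\Phi=V(\cdot,0)$. Since $D$ has a minimum at $v=0$,

$$\nabla\Phi(x)=-f(x,0),\qquad K(x,v)=\int_0^1 s\,v^\top M(x,sv)\,v\,ds\ \ge 0.\tag{5}$$

Hence the energy is unique up to a constant, and passivity can be checked by substituting (5) into (4).

### 3.3 Stability under Braking

Fix a policy $\pi$. Let $a(x)=\pi(x,0)$, and let $\mathcal E=\{(x,0):a(x)=0\}$ be its set of equilibria. A *braked motion* solves

$$\dot x=v,\qquad \dot v=\pi(x,v)-\beta(t)v$$

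for some measurable, locally bounded $\beta\ge0$. Its *length* is $\int|v|\,dt$. A set is *invariant* if no braked motion leaves it. A hard brake can delay the system indefinitely, so we measure progress by length instead of time.

**Definition 3.** A *funnel* is a pair of compact invariant sets $Q_0,Q_1\subset T\mathcal N$, with $Q_0\subset\operatorname{int}Q_1$, such that

- the closure of $Q_1\setminus Q_0$ contains no equilibrium, and
- braked motions contained in $Q_1\setminus Q_0$ have uniformly bounded length.

The policy is *brake-stable* if every non-equilibrium state lies in $Q_1\setminus Q_0$ for some funnel, and every compact set lies in $Q_1$ for some funnel.

The definition allows saddles, which obstacles generally force. When the only equilibrium is a goal $z_*$, it suffices that the following hold uniformly in $\beta$.

- **(S1)** Motions that start near $z_*$ stay near $z_*$.
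- **(S2)** Motions that start in a compact set stay in a compact set.
- **(S3)** Motions that start in a compact set cover a bounded length before entering any given neighborhood of $z_*$.

Indeed, take $Q_0$ to be the closure of the set reachable from a small ball around $z_*$. Take $Q_1$ to be the closure of the set reachable from a large compact neighborhood of $Q_0$.

## 4 Converse Analysis of RMPflow

We establish three results.

1. **Necessity**: composable leaves are exactly the passive ones.
2. **Realizability**: the policies of GDSs that are strict away from equilibria and have proper energy are exactly the brake-stable ones.
3. **Optimality**: a class of optimal policies has an explicit composable weight.

**Setup.** All policies, leaves and task maps are smooth and time-invariant. The proofs are in the appendices.

### 4.1 Necessity

**Theorem 1.** *A set of leaves is composable if and only if each of its members is passive.*

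*Moreover, if a leaf is not passive, there is $\omega>0$ with the following property. To any tree on $\mathbb T^1$ one can add finitely many copies of this leaf so that every trajectory starting with $\dot q>\omega$ keeps $\dot q>\omega$ for as long as it exists.*

The "if" direction is essentially the argument of [1,3]. The converse says that the ability to compose forces an energy function to exist. The second statement shows that no fixed amount of extra damping compensates for a non-passive leaf.

Passive leaves are close to GDSs. If $D>0$ whenever $v\neq0$, then the leaf has the form (2), except that $G$ may be indefinite (Lemma 5).

### 4.2 Realizability

Theorem 1 takes the weights as given. In our main result we are free to choose them.

**Theorem 2.** *For a smooth policy $\pi$ on $\mathcal N$, the following are equivalent.*

**(a)** *The policy $\pi$ is brake-stable.*

**(b)** *There is a weight $M$ such that $[M\pi,M]$ is passive with proper energy, and is strict outside $\mathcal E$.*

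**(c)** *There is a GDS with smooth $G\succeq0$, smooth $\Phi$, symmetric inertia $M\succeq0$ and proper energy $K+\Phi$, such that (2) holds at every state with $\ddot x=\pi(x,v)$. Outside $\mathcal E$ it satisfies $G\succ0$, $M\succ0$ and $B\succeq\rho I$ for a continuous $\rho>0$.*

The representation is exact: the policy is not modified or approximated. The damping force $Bv$ is smooth, although the matrix $B$ may be discontinuous at $v=0$. We claim no definiteness on $\mathcal E$. There, $M\succ0$ would impose an extra algebraic condition, because $M\,\partial_xa=-\nabla^2\Phi$ would force $\partial_xa$ to have real spectrum.

For a policy with a single goal, strictness can be dropped. This ties the two theorems together.

**Corollary 1.** *Suppose $\pi$ has a globally asymptotically stable equilibrium $z_*$. Then $\pi$ is brake-stable if and only if it has a composable weight that is positive definite outside $z_*$ and whose energy is proper.*

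Being a GDS might seem to impose differential identities on $\pi$. Away from equilibria it imposes none.

**Corollary 2.** *Let $\pi$ satisfy (c), and let $Y$ be a compact set of non-equilibrium states. There is $\epsilon>0$ such that (c) holds for every smooth $\pi'$ that equals $\pi$ outside $Y$ and satisfies $|\pi'-\pi|<\epsilon$.*

No derivative of $\pi'-\pi$ needs to be small. This is where velocity dependence is essential. If a composable weight depends only on $x$, the quadratic part of $D$ in $v$ is $-v^\top M\,\partial_v\pi(x,0)\,v$. So $M(x_0)=0$ wherever $\partial_v\pi(x_0,0)=I$, and a uniformly small perturbation can create such a point.

**Corollary 3.** *On $\mathcal N=\mathbb R$, every smooth policy with a globally asymptotically stable equilibrium satisfies (c).*

### 4.3 Optimality

Consider the running cost $\ell(x,v)+\frac12\ddot x^\top R(x)\ddot x$, with $R\succ0$ smooth. A smooth value function $W$ and its optimal policy satisfy

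$$\ell+v\cdot\nabla_xW=\tfrac12\nabla_vW^\top R^{-1}\nabla_vW,\qquad \pi=-R^{-1}\nabla_vW.\tag{6}$$

In general $W$ cannot serve as an energy, because $\nabla_vW$ does not vanish at rest.

**Theorem 3.** *Suppose $\ell(x,-v)=\ell(x,v)$, and let $W$ be a smooth solution of (6) that is convex in $v$. Then*

$$M(x,v)=\tfrac12\int_{-1}^1\nabla_v^2W(x,sv)\,ds$$

*is a composable weight for $\pi$. Its energy is $V=\frac12\big(W(x,v)+W(x,-v)\big)$, and $D=v^\top MR^{-1}Mv$.*

By the proof of Theorem 1, a tree of such leaves approaches the critical set of $\sum_iW_i(\psi_i(q),0)$, the total cost-to-go from rest.

### 4.4 Related Approaches

The closest result to Theorem 1 is that of Li et al. [3]. They assume that each weight comes from a GDS metric, and prove stability under a strict form of the inequality in (4). Theorem 1 shows that both parts of (4) are necessary. Schemes that correct the policy at the root, by energization [4,5] or by a safety filter [7], go beyond (1), and Theorem 1 does not restrict them.

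Converse passivity theorems [8,9,10] deduce passivity from stability against all passive environments. Here the environment consists only of copies of the leaf and one damper. Our test with closed cycles is the classical idea of cyclo-dissipativity [11,12].

Theorem 2 solves an inverse problem of mechanics. In the variational version, where forces derive from a Lagrangian and a dissipation function, the answer is a system of Helmholtz-type conditions [13]. For first-order equations, a strict Lyapunov function yields a gradient structure [14]. Testing a system that is already mechanical by adding friction goes back to Thomson and Tait [15].

The proof uses a supremum over disturbances, as in [11,16], and a sum over attractors, as in Conley's theorem [17]. Those results do not give Theorem 2. The brake is unbounded, and an energy must satisfy $\nabla_vV=0$ at every state of rest, a property that smoothing destroys. We handle the first difficulty with a clock adapted from Smith's criterion for the damped oscillator [18], and the second with an explicit model near rest (Lemma 4).

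For linear-quadratic problems, the energy in Theorem 3 is half the classical gap between the extremal Riccati solutions [19].

## 5 Examples

**A stable policy with no definite composable weight.** Identify $\mathbb R^2$ with $\mathbb C$ and let

$$\ddot x=(-2+4i)\dot x+(3+4i)x .$$

The characteristic root $-1+2i$ is double, so the policy is exponentially stable. With the constant brake $\beta=2$ it has the periodic motion $x=e^{it}$. For any composable weight, $\dot V\le-2v^\top Mv$ along this motion. So $M$ is singular along it.

**Weights chosen independently of the policy.** Let $\pi=-\nabla(x_1^2+x_1x_2+x_2^2)-v$ and $M=\operatorname{diag}(1,2)$. Then $f(x,0)$ is not a gradient, so the weight is not composable. For Euclidean tasks, the composition rule of [6] agrees with (1). The stability statement [6, Theorem III.1] therefore needs an additional hypothesis relating the weights to the task dynamics.

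**Adding Q-functions.** Take $R=I$ and $\ell=\frac12x^\top Q_xx+\frac12v^\top Q_vv$ with $Q_x,Q_v\succ0$. The optimal policy is $\pi=-K_px-K_dv$, where $K_d=\nabla_v^2W$. Equation (6) gives

$$K_p^\top K_p=Q_x,\qquad K_dK_p=K_p^\top K_d,\qquad K_d^2=Q_v+K_p+K_p^\top .$$

Minimizing a sum of continuous-time Q-functions corresponds to the weight $M=R=I$. This weight is composable only if $K_p$ is symmetric. In that case $K_p$ commutes with $K_d$, and so $Q_x$ commutes with $Q_v$. Thus for noncommuting costs, adding Q-functions produces trees that never come to rest. The weight $M=K_d$ of Theorem 3 is always composable.

## 6 Conclusion

For smooth time-invariant leaves, stability under arbitrary composition is equivalent to passivity. For smooth policies, having a GDS representation with proper energy that is strict away from equilibria is equivalent to brake-stability.

These results have limits. A particular tree can be stable without passive leaves, and coming to rest does not mean reaching a goal. Metrics that are not smooth at zero velocity are outside our assumptions. The construction in Theorem 2 is also not an efficient algorithm, and computing composable weights beyond the setting of Theorem 3 remains open.

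# Appendices

## A Proof of Theorem 1

For a curve $\gamma$ in $\mathcal N$ with Lipschitz velocity, define

$$\operatorname{Work}(\gamma)=\int\dot\gamma\cdot(f-M\ddot\gamma)\,dt .$$

If $\nabla_vV=Mv$ and $D$ is defined as in (4), then along every such curve

$$\dot\gamma\cdot(f-M\ddot\gamma)=-D-\dot V.\tag{7}$$

**Lemma 1.** *If the work over one period of every smooth periodic curve is nonpositive, then the leaf is passive.*

*Proof.* By mollification, the hypothesis extends to periodic curves with Lipschitz velocity. We may therefore concatenate motions that start and end at rest.

*Potential.* When such a motion is slowed down indefinitely, its work tends to $\int f(x,0)\cdot dx$. Applying this to loops in both orientations gives $f(x,0)=-\nabla\Phi$ for a smooth $\Phi$. Close any rest-to-rest motion $\gamma$ from $x_0$ to $x_1$ by a slow return. This gives

$$\operatorname{Work}(\gamma)\le\Phi(x_0)-\Phi(x_1).\tag{8}$$

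*Kinetic energy.* Let $b:[0,1]\to\mathbb R^m$ be a piecewise smooth loop based at $0$. The motion from $x$ with velocity $b(t/\epsilon)$ travels a distance $O(\epsilon)$. As $\epsilon\to0$, its work tends to $-\oint_bM(x,v)v\cdot dv$. By (8), applied in both orientations, this integral vanishes. Hence $Mv=\nabla_vK$, where $K$ is the smooth function in (5).

*Dissipation.* Put $V=K+\Phi$. By (7) and (8), $\int D\,dt\ge0$ on every rest-to-rest motion. Starting from $x$, accelerate uniformly to $v$ in time $\epsilon^2$, keep this velocity for time $\epsilon$, and stop uniformly in time $\epsilon^2$. Then $\int D\,dt=\epsilon D(x,v)+O(\epsilon^2)$, so $D\ge0$. ∎

*Necessity.* Suppose a leaf is not passive. By Lemma 1, some smooth curve $\gamma$ of period $T$ has positive work. Put $\omega=2\pi/T$, and attach $N$ copies of the leaf to $q\in\mathbb R/2\pi\mathbb Z$ through the maps

$$\psi_j(q)=\gamma(q/\omega+jT/N),\qquad j=1,\dots,N .$$

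The copies act like pistons on a crankshaft. When $\dot q=\omega$ we have $J_j=\dot\gamma/\omega$ and $\dot J_j\dot q=\ddot\gamma$. Their contribution to the right side of (1) is then a Riemann sum,

$$\frac1\omega\sum_{j=1}^N\big[\dot\gamma\cdot(f-M\ddot\gamma)\big](q/\omega+jT/N)=\frac N{2\pi}\operatorname{Work}(\gamma)+O(1),$$

uniformly in $q$. The rest of the tree contributes a bounded amount on $\{\dot q=\omega\}$, and the total inertia is positive. For large $N$ we therefore have $\ddot q>0$ whenever $\dot q=\omega$. So no trajectory leaves $\{\dot q>\omega\}$.

*Sufficiency.* With $x_i=\psi_i(q)$, equation (1) reads $\ddot q+\dot q=\sum_iJ_i^\top(f_i-M_i\ddot x_i)$. Let $V_r=\frac12|\dot q|^2+\sum_iV_i(x_i,\dot x_i)$. By (7), $\dot V_r=-|\dot q|^2-\sum_iD_i$. The function $V_r$ is proper, because the torus is compact and $K_i\ge0$. By LaSalle's principle, every trajectory approaches the set where $\dot q=0$ and $\nabla\sum_i\Phi_i\circ\psi_i=0$. ∎

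## B Proof of Theorem 2

Write

$$X=v\cdot\nabla_x+\pi\cdot\nabla_v,\qquad Z=v\cdot\nabla_v .$$

Along a braked motion, $\dot U=XU-\beta ZU$. For a leaf $[M\pi,M]$ with $\nabla_vV=Mv$, we have $XV=-D$ and $ZV=v^\top Mv$.

The implication (c)⇒(b) follows from (3), which gives $\nabla_v(K+\Phi)=Mv$ and $D=v^\top Bv$. We prove (b)⇒(a) in B.1, and (a)⇒(c) in B.2–B.6.

### B.1 From Energy to Funnels

Assume (b). The function $H=|v|\,(a\cdot v)$ is $C^1$ and satisfies $a\cdot\nabla_vH\ge|a|^2|v|$. Let $\{\zeta_j\}$ be a locally finite smooth partition of unity on $T\mathcal N\setminus\mathcal E$ with compact supports. Since $\pi=a+O(|v|)$,

$$X(\zeta_jH)\ge\zeta_j|a|^2|v|-C_j|v|^2,\qquad |Z(\zeta_jH)|\le C_j|v|^2 .$$

For $j\ge1$, choose $\epsilon_j>0$ so that $\epsilon_j\|\zeta_jH\|_{C^1}\le2^{-j}$, and so that $\epsilon_jC_j\le2^{-j-1}\min\{\rho,\lambda_{\min}(M)\}$ on the support of $\zeta_j$. Then $U=V-\sum_j\epsilon_j\zeta_jH$ is $C^1$ and proper, and it equals $V$ on $\mathcal E$. Outside $\mathcal E$, where $a$ and $v$ do not both vanish,

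$$XU\le-\rho'|v|,\qquad ZU\ge\rho'|v|^2\tag{9}$$

for a continuous $\rho'>0$.

By (5), the set $U(\mathcal E)$ consists of critical values of $\Phi$. It has measure zero by Sard's theorem, and it is closed by properness. If $[c_0,c_1]$ is a nontrivial interval disjoint from it, then (9) shows that $\{U\le c_0\}$ and $\{U\le c_1\}$ form a funnel. Such intervals exist at arbitrarily high levels, so every compact set lies in a funnel.

Now let $z\notin\mathcal E$. Take a smooth $\chi$, compactly supported outside $\mathcal E$, with $\chi(z)=1$ and $\nabla_v\chi(x,0)=0$ for all $x$. Then $X\chi=O(|v|)$ and $Z\chi=O(|v|^2)$. So for small $\delta$, the function $U+\delta\chi$ satisfies (9) with $\rho'/2$. Choose $\delta$ with $U(z)+\delta\notin U(\mathcal E)$. A short interval around this value gives a funnel with $z\in Q_1\setminus Q_0$. This proves (a).

### B.2 A Clock for Braked Motions

Given $\beta$, define

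$$e(s,t)=\exp\Big(-\int_s^t(1+\beta)\Big),\qquad \mu(t)=e(0,t)+\int_0^te(s,t)\,ds,\qquad S(t)=\int_0^t\mu .$$

Then $\dot\mu=1-(1+\beta)\mu$ and $\mu(0)=1$, so $0<\mu\le1$. The clock $S$ equals $t$ when $\beta=0$, and it runs slowly under hard braking.

**Lemma 2.** *For each compact $Y\subset T\mathcal N$ there is a constant $C$, independent of $\beta$, with the following property. If two motions $z,z'$ with the same brake stay in $Y$ on $[0,t]$, then*

1. $|v(t)|\le C\mu(t)$;
2. $|z(t)-z'(t)|+|v(t)-v'(t)|/\mu(t)\le Ce^{CS(t)}|z(0)-z'(0)|$;
3. $S(t)\le C\big(1+\int_0^t|v|\big)$, *provided that* $Y\cap\mathcal E=\emptyset$.

*Proof.* Let $\tilde\pi=\pi+v$, which is bounded and Lipschitz on $Y$. Variation of constants gives

$$v(t)=e(0,t)v(0)+\int_0^te(s,t)\,\tilde\pi(z(s))\,ds,$$

which proves part 1.

Let $\Delta(t)=\max_{s\le t}|z(s)-z'(s)|$. Then

$$|v-v'|(t)\le e(0,t)\Delta(0)+C\int_0^te(s,t)\big(|x-x'|+|v-v'|\big)\,ds.\tag{10}$$

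Hence $|v-v'|\le C\mu\Delta$, and so $|x-x'|(t)\le\Delta(0)+C\int_0^t\mu\Delta$. Insert these two bounds into (10), using $\int_0^te(s,t)\,ds\le1$ for the position term and $e\le1$ for the velocity term. We get $\Delta(t)\le C\Delta(0)+C\int_0^t\mu\Delta$. Grönwall's inequality proves part 2.

For part 3, let $\nu(s)=\int_s^te(s,r)\,dr\in[0,1]$. Then $\dot\nu=-1+(1+\beta)\nu$, and $S(t)=\nu(0)+\int_0^t\nu$ by Fubini's theorem. The brake cancels in the derivative

$$\frac d{ds}(\nu\,a\cdot v)=-a\cdot v+\nu\,a\cdot\tilde\pi+\nu\,\dot a\cdot v=\nu|a|^2+O(|v|).$$

Thus $\int\nu|a|^2\le C(1+\int|v|)$. Since $|a|^2+|v|\ge c$ on $Y$, part 3 follows. ∎

### B.3 A Lipschitz Function for Each Funnel

**Lemma 3.** *For each nonempty funnel there are a compact neighborhood $O$ of $Q_1$ and a Lipschitz function $u:O\to[0,\infty)$ with these properties. The set $O\setminus Q_0$ contains no equilibrium, $u$ vanishes exactly on $Q_0$, and $\max_{Q_1}u<\min_{\partial O}u$. Along every braked motion in $O$,*

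$$u(z(t))\le u(z(0))-\int_0^t\operatorname{dist}(z,Q_0)\,|v|\,ds .$$

*Proof.* By the length bound and Lemma 2(3), there is $T$ such that every motion from $Q_1$ is in $Q_0$ whenever $S\ge T$. Fix a compact neighborhood $Q_2$ of $Q_1$, and let $O$ be the closed $\delta$-neighborhood of $Q_1$.

Compare a motion from $O$ with the motion from a nearest point of $Q_1$ under the same brake. For small $\delta$, Lemma 2(2) shows that it stays in $Q_2$ while $S\le T$. Since $Q_0\subset\operatorname{int}Q_1$, it lies in $Q_1$ if and when $S=T$. Restarting the clock with $\mu=1$ can only make it run faster. So every motion from $O$ stays in $Q_2$ forever, and is in $Q_0$ whenever $S\ge2T$. In particular, $O\setminus Q_0$ contains no equilibrium.

Let $g=\operatorname{dist}(\cdot,Q_0)+A\operatorname{dist}(\cdot,Q_1)$, with $A>0$, and define

$$u(z_0)=\sup_\beta\int_0^\infty g(z(t))\,|v(t)|\,dt,\qquad z(0)=z_0\in O .$$

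This is finite by Lemma 2(1). For two initial states and the same brake, Lemma 2(1,2) bounds the difference of the integrands by $C\mu|z_0-z_0'|$. Both integrands vanish when $S\ge2T$, so $u$ is Lipschitz. The decrease inequality follows by concatenating brakes.

Clearly $u=0$ on $Q_0$. An unbraked motion from a non-equilibrium state covers positive length in every initial time interval, so $u>0$ outside $Q_0$. The same fact and compactness give $u\ge cA$ on $\partial O$, with $c$ independent of $A$. On the invariant set $Q_1$, the function $u$ does not depend on $A$. Taking $A$ large completes the proof. ∎

### B.4 Smoothing near Rest

**Lemma 4.** *Let $u$ be Lipschitz on an open set $\mathcal W\subset T\mathcal N\setminus\mathcal E$. Suppose that $u$ decreases at rate at least $c|v|$ along all braked motions in $\mathcal W$. Let $Y\subset\mathcal W$ be compact, and let $\epsilon>0$. Then on a neighborhood of $Y$ there are a smooth function $U$ and a smooth symmetric matrix $M_U\succ0$ such that, for some $c'>0$,*

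$$|U-u|<\epsilon,\qquad \nabla_vU=M_Uv,\qquad XU\le-c'|v|^2 .$$

*Proof.* We may assume that $\mathcal W$ has compact closure in $T\mathcal N\setminus\mathcal E$. After enlarging $Y$ slightly, it is enough to verify the inequalities on $Y$.

*Step 1: away from rest.* At a point where $u$ is differentiable, $Xu-\beta Zu\le-c|v|$ for every constant $\beta\ge0$. Hence $Xu\le-c|v|$ and $Zu\ge0$ almost everywhere. Let $U_0$ be the mollification of $u$ at scale $\delta$, plus $\epsilon_0|v|^2$. For a small fixed $\epsilon_0>0$,

$$XU_0\le-\tfrac c2|v|+C\delta,\qquad ZU_0\ge2\epsilon_0|v|^2-C\delta.\tag{11}$$

If $Y$ contains no state of rest, take $U=U_0$ with small $\delta$ and go to Step 5.

*Step 2: the potential.* Let $Y_0$ be a compact neighborhood of $\{x:(x,0)\in Y\}$ with $Y_0\times\{0\}\subset\mathcal W$. Put $\varphi=u(\cdot,0)$. A short, arbitrarily hard brake shows that $\varphi(x)\le u(x,v)$ for $x$ near $Y_0$ and small $v$.

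Release the system from rest at $x$. Then $x(t)=x+\frac12t^2a+o(t^2)$, and

$$\varphi(x(t))\le u(z(t))\le\varphi(x)-\tfrac c2|a|t^2+o(t^2).$$

So $\nabla\varphi\cdot a\le-c|a|$ almost everywhere near $Y_0$. Let $\varphi_\delta$ be the mollification of $\varphi$. There are $\Lambda,c_*>0$, independent of small $\delta$, such that

$$|\nabla\varphi_\delta(y)|\le\Lambda,\qquad \nabla\varphi_\delta(y)\cdot a(x)\le-c_*$$

whenever $x\in Y_0$ and $y$ is within a small fixed distance of $x$.

*Step 3: a model near rest.* Write $v=\alpha a+v_\perp$, where $\alpha=a\cdot v/|a|^2$, and set

$$P(x,v)=x-\alpha v_\perp-\tfrac12\alpha^2a .$$

This is the vertex of the parabola through $(x,v)$ with constant acceleration $a(x)$. Since $X\alpha=1+O(|v|)$ and $Xv_\perp=O(|v|)$,

$$XP=O(|v|^2),\qquad ZP=-2\alpha v_\perp-\alpha^2a,\qquad X(\alpha|v|^2)\ge|v|^2-C|v|^3 .$$

Define $U_1=\varphi_\delta(P)+A|v_\perp|^2-A'\alpha|v|^2$. For $x\in Y_0$ and small $v$,

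$$ZU_1\ge c_*\alpha^2-2\Lambda|\alpha||v_\perp|+2A|v_\perp|^2-CA'|v|^3,$$

$$XU_1\le C(\Lambda+A)|v|^2-A'|v|^2+CA'|v|^3 .$$

Choose $A$ large, then $A'$ large, then $\eta$ small. For some $c''>0$ we obtain

$$ZU_1\ge c''|v|^2,\qquad XU_1\le-c''|v|^2\qquad\text{on }Y_0\times\{|v|\le\eta\}.\tag{12}$$

Only first derivatives of $\varphi_\delta$ were used, so $\eta$ and $c''$ do not depend on $\delta$. Shrink $\eta$ so that this tube lies in $\mathcal W$, and so that every $(x,v)\in Y$ with $|v|\le\eta$ has $x\in\operatorname{int}Y_0$.

*Step 4: gluing.* Let $\chi(v)\in[0,1]$ be smooth, equal to $1$ for $|v|\le\eta/2$, and supported in $|v|<\eta$. Let $\sigma$ be smooth, with $0\le\sigma'\le1$, $|\sigma|\le2\tau$, and $\sigma(s)=s$ for $|s|\le\tau$. Put

$$U=U_0+\chi\,\sigma(U_1-U_0),$$

so that

$$dU=(1-\chi\sigma')\,dU_0+\chi\sigma'\,dU_1+\sigma\,d\chi .$$

The first two terms form a convex combination. The last is $O(\tau)$ and is supported where $\eta/2\le|v|\le\eta$. In that region (11) and (12) have margins independent of small $\delta$. Fix $\tau$ so small that these margins absorb the last term.

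On the tube, $|U_1-U_0|\le C(|v|+\delta)$ with $C$ independent of $\delta$. So there is $\eta'\in(0,\eta/2)$ such that $U=U_1$ for $|v|\le\eta'$ and all small $\delta$. Finally, take $\delta$ so small that (11) has positive margins for $|v|\ge\eta'$. Then $XU\le-c'|v|^2$ and $ZU\ge c'|v|^2$ on $Y$. We also have $|U-u|<\epsilon$, provided $\epsilon_0,\tau,\delta$ were chosen small enough.

*Step 5: the weight.* Near rest, use $\int_0^1\nabla_v^2U(x,sv)\,ds$. This matrix maps $v$ to $\nabla_vU$ because $\nabla_vU_1(x,0)=0$. It is positive definite for small $v$ by (12). For $v\neq0$, use

$$\frac{\nabla_vU\,\nabla_vU^\top}{ZU}+I-\frac{vv^\top}{|v|^2},$$

which is also positive definite and maps $v$ to $\nabla_vU$. A partition of unity combines the two into $M_U$. ∎

### B.5 Assembling the Energy

Assume (a). Take $O$ and $u$ from Lemma 3, and levels $0<c_0<c_1<\min_{\partial O}u$. Apply Lemma 4 to $Y=\{c_0\le u\le c_1\}$, with $\mathcal W=\operatorname{int}O\cap\{u>c_0/2\}$ and small $\epsilon$. Let $h$ increase smoothly from $0$ to $1$, with $h'>0$ exactly on $(c_0+2\epsilon,c_1-2\epsilon)$. On $Y$, set

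$$V=h(U),\qquad M=h'(U)M_U .$$

Extend $(V,M)$ by $(0,0)$ on $\{u<c_0\}$ and by $(1,0)$ elsewhere. We call this smooth pair a *block*. It makes $[M\pi,M]$ passive, and strict where $h'(U)>0$. The matrix $M$ is supported in $\operatorname{int}Y$, and $V=1$ outside a compact set.

We use two families of blocks.

- For $z\notin\mathcal E$, choose a funnel with $z\in Q_1\setminus Q_0$, and levels on either side of $u(z)$. For small $\epsilon$ the block is strict near $z$. Select countably many such blocks $(V_j,M_j)$ whose strict regions cover $T\mathcal N\setminus\mathcal E$.
- Let $\mathcal N_k$ be increasing compact sets whose interiors exhaust $\mathcal N$, and put $L_k=\mathcal N_k\times\{|v|\le k\}$. Choose a funnel with $L_k\subset Q_1$, and levels above $\max_{Q_1}u$. This gives a block $(V_k',M_k')$ that vanishes near $L_k$.

Define

$$(V,M)=\sum_j\epsilon_j(V_j,M_j)+\sum_k(V_k',M_k').\tag{13}$$

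The first series converges with all derivatives if $\epsilon_j>0$ decreases fast enough, and the second is locally finite. The conditions (4) are preserved by such sums, so $[M\pi,M]$ is passive, and it is strict outside $\mathcal E$. For each $n$ we have $V\ge n$ outside a compact set, so $V$ is proper. This proves (b). It remains to obtain the GDS form.

### B.6 Recovering the Metric and the Damping

**Lemma 5.** *For a passive leaf $[f,M]$ with energy $V=K+\Phi$, define the smooth symmetric matrix*

$$G=2M-2\int_0^1s\,\nabla_v^2V(x,sv)\,ds.\tag{14}$$

*Then $Gv=2\int_0^1sM(x,sv)v\,ds$, $\ \frac12v^\top Gv=K$, $\ G(x,0)=M(x,0)$ and $G+\Xi_G=M$. If $D>0$ for $v\ne0$, then $f=-\xi_G-\nabla\Phi-Bv$ for some $B\succeq0$. Where $D\ge\rho|v|^2$, we can take $B\succeq\frac\rho2I$.*

*Proof.* Let $p=2\int_0^1\nabla_vV(x,sv)\,ds$, so that $G=2M-\partial_vp$. Integration by parts gives $(\partial_vp)v=2Mv-p$. Hence $Gv=p$ and $v\cdot p=2K$. By (3), $G+\Xi_G=M$. At $v=0$ this reads $G=M$.

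The vector $F=-(f+\xi_G+\nabla\Phi)$ vanishes at $v=0$, and $v\cdot F=D$ by (3). Take $\rho=0$ where no lower bound is given, and put $F'=F-\frac\rho2v$. Then

$$B=\tfrac\rho2I+\frac{F'F'^\top}{F'\cdot v},$$

with the last term omitted at $v=0$, is positive semidefinite and satisfies $Bv=F$. ∎

The matrix (14) may be indefinite. We repair this with $\Pi=|v|^2I-vv^\top\succeq0$. Since $\Pi v=0$, adding a nonnegative multiple of $\Pi$ to the weight of a policy changes neither $V$ nor $D$. It adds twice that multiple to $G$.

**Lemma 6.** *For each block there is a constant $\lambda\ge0$ with $G+\lambda\Pi\succeq0$.*

*Proof.* The matrix $G$ of a block is bounded. The condition number of $M_U$ on $Y$ is bounded by some $\kappa$. With $\theta=v/|v|$, the formula for $Gv$ therefore gives $|G\theta|\le\kappa\,\theta^\top G\theta$. For $y\perp\theta$, completing the square in $t$ yields

$$(t\theta+y)^\top G\,(t\theta+y)\ge-(1+\kappa^2)\|G\|\,|y|^2 .$$

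The form $\Pi$ takes the value $|v|^2|y|^2$ on the same vector. So it suffices to show that $\|G\|\le C|v|^2$ wherever $G$ is not positive semidefinite.

Only small $v$ needs attention. If the segment from $(x,0)$ to $(x,v)$ misses the support of $M$, then $G=0$. Otherwise the segment lies in $Y$. Put $k=h'(U(x,0))\ge0$. On the segment, $\nabla_vU=O(|v|)$ and $h'(U)=k+O(|v|^2)$. Also $\nabla_v^2U(x,0)=M_U(x,0)$. Thus (14) becomes

$$G=k\big(M_U(x,0)+O(|v|)\big)+O(|v|^2),$$

uniformly in $x$. If $k\ge C|v|^2$ with $C$ large, this is positive semidefinite. If not, it is $O(|v|^2)$. ∎

Let $\lambda_j$ be the constants of Lemma 6 for the first family, and require also that $\sum_j\epsilon_j\lambda_j<\infty$ in (13). The matrices $G_k'$ of the second family vanish on $L_k$, so they form a locally finite family. Formula (14) is linear in $(V,M)$. Hence the matrix $G$ of (13) satisfies $G+\lambda\Pi\succeq0$ for some smooth function $\lambda\ge0$.

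Replace $M$ by $M+\frac12(\lambda+1)\Pi$. The new metric satisfies $G\succeq\Pi$. For $v\ne0$, its kernel lies in $\mathbb Rv$, while $v^\top Gv=2K>0$. So $G\succ0$ there. At a non-equilibrium state of rest, $G=M\succ0$. Lemma 5 now gives (c). ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Theorems 1 and 2 give the "only if" direction. Conversely, a composable weight is passive by Theorem 1. Its energy $V$ is proper by assumption and does not increase along braked motions. Since $M\succ0$ outside $z_*$, (4) and (5) give $dV\ne0$ there. So $z_*$ is the unique minimizer of $V$. It remains to bound the length of braked motions in $\Omega=\{c_0\le V\le c_1\}$, where $c_0>V(z_*)$.

Let $\Psi_t$ be the unbraked flow, and choose $T$ with $V\circ\Psi_T<c_0$ on $\Omega$. The smooth function $L=\int_0^TV\circ\Psi_t\,dt$ satisfies $XL=V\circ\Psi_T-V\le-3c$ on $\Omega$, for some fixed $c>0$. For $\eta\le1$, put

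$$s=\frac{|v|}\eta,\qquad \phi=\frac{s^2}{1+s^2},\qquad \tilde L=L(x,\phi v),\qquad H=\phi\,\frac{a\cdot v}{|v|},$$

with $H=0$ at $v=0$. Both $\tilde L$ and $H$ are $C^1$.

We have $|\phi v-v|\le\eta$, $\|\partial_v(\phi v)-I\|\le2s^{-2}$ and $\|\partial_v(\phi v)\|\le3\phi$. The gradient $\nabla_vH$ is obtained from $a$ by scaling its component along $v$ by $\phi'(s)/\eta$, and its normal component by $\phi/(\eta s)$. Hence, on $\Omega$ and with $C$ independent of $\eta$,

$$|X\tilde L-XL|\le C(\eta+s^{-2}),\qquad |X\tilde L|\le Cs,\qquad XH\ge\frac{s|a|^2}{\eta(1+s^2)^2}-C\min\{1,s\}.$$

Fix $\epsilon>0$ and $s_0$ with $C\epsilon\le c$ and $Cs_0^{-2}\le c/2$. Then take $\eta$ small. For $s\ge s_0$ we get $X(\tilde L-\epsilon H)\le-c$. For $s\le s_0$ the speed is small, so $|a|$ is bounded below and the $1/\eta$ term dominates. There we get $X(\tilde L-\epsilon H)\le-s$.

Finally, $Z(\tilde L-\epsilon H)=O(|v|^2)$ for this fixed $\eta$, while $ZV\ge c'|v|^2$ and $XV\le0$ on $\Omega$. For large $A$, the function $U=AV+\tilde L-\epsilon H$ therefore satisfies $ZU\ge0$ and $XU\le-c''|v|$ on $\Omega$. This bounds the length. ∎

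### C.2 Proof of Corollary 2

The function $U$ of B.1 satisfies $|\nabla_vU|\le C|v|$ on $Y$. For small $\epsilon$, the inequalities (9) therefore hold for $\pi'$ with $\rho'/2$, and $\pi'$ has the same equilibria as $\pi$. The remainder of B.1 shows that $\pi'$ is brake-stable, and Theorem 2 applies. ∎

### C.3 Proof of Corollary 3

Place the goal at the origin. Then $x\,a(x)<0$ for $x\ne0$, since otherwise a motion released from rest would move away forever. Along a nonconstant braked motion, the zeros of $v$ are isolated. The motion thus consists of monotone swings. A rightward swing can end only at $x>0$, and a leftward swing only at $x<0$.

A braked motion cannot cross an unbraked orbit toward higher speed. To see this, take a local first integral $I$ of $X$, with $dI\ne0$, near a non-equilibrium state. The relation $v\,\partial_xI+\pi\,\partial_vI=0$ lets us choose the sign of $I$ so that $v\,\partial_vI>0$ for $v\ne0$. Then $I$ does not increase along braked motions.

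Let $z$ be a braked motion, and let $\bar z$ be the unbraked motion from the same state. Suppose that a rightward swing of $z$ starts on or below a rightward swing of $\bar z$ in the phase plane. Then it stays on or below that swing. If it ends at $x_1>0$, the swing of $\bar z$ ends at some $x_2\ge x_1$. The next swing of $\bar z$ runs from $x_2$ to a position that is at most $0$, possibly as a limit, so it passes $x_1$. The symmetric argument now applies to the leftward swings.

By induction, for each $t$ there is $\tau$ with

$$x(t)=\bar x(\tau),\qquad |v(t)|\le|\bar v(\tau)|,\qquad \int_0^t|v|\le\int_0^\tau|\bar v| .$$

Global asymptotic stability is uniform on compact sets of initial states, so (S1) and (S2) follow. If $z(t)$ lies outside a given ball around the origin, then so does $\bar z(\tau)$. Hence $\tau$ is bounded, which gives (S3). The policy is brake-stable, and Theorem 2 applies. ∎

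## D Proof of Theorem 3

Let $p_\pm=(\nabla_vW)(x,\pm v)$. Convexity gives $M\succeq0$, and $\nabla_vV=\frac12(p_+-p_-)=Mv$. Subtract (6) at $(x,-v)$ from (6) at $(x,v)$. The cost $\ell$ cancels, leaving

$$v\cdot\nabla_xV=\tfrac14\big(p_+^\top R^{-1}p_+-p_-^\top R^{-1}p_-\big).$$

Since $\pi=-R^{-1}p_+$,

$$D=\tfrac12(p_+-p_-)^\top R^{-1}p_+-v\cdot\nabla_xV=\tfrac14(p_+-p_-)^\top R^{-1}(p_+-p_-)=v^\top MR^{-1}Mv\ge0 .$$

So the leaf $[M\pi,M]$ is passive, and Theorem 1 shows that it is composable. ∎
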